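\documentclass[notitlepage]{article}
\usepackage{amsfonts,amsmath,amssymb,amsthm}
\usepackage[colorlinks=true,citecolor=blue,linkcolor=blue]{hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{remark}{Remark}
\DeclareMathOperator{\conv}{conv}
\DeclareMathOperator{\dist}{dist}
\newcommand{\Z}{\mathbb Z}
\renewcommand{\le}{\leqslant}
\renewcommand{\ge}{\geqslant}
\title{Bachet's game with lottery moves and many players}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{document}
\maketitle

\begin{abstract}
In Bachet's game with lottery moves, the players choose in turn a lottery that removes between $1$ and $m$ objects from a pile, and whoever empties the pile loses. Dagaev and Schurov proved, under two nondegeneracy conditions, that the two-player game becomes fair as the pile grows. We study the game with $r$ players and publicly observed choices, under the same conditions. In subgame perfect equilibria that depend only on the size of the pile, all losing probabilities tend to $1/r$ exponentially fast. The set of outcomes of all pure subgame perfect equilibria converges to a convex set that is invariant under rotation of the seats. For almost every finite set of at least two lotteries, this limit is a single point if and only if $r\le m$. For $r\ge3$ and small uniform mistakes, it fills almost the whole simplex.

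\bigskip
\noindent\textbf{Keywords}: Bachet's game; multiplayer games; lotteries; subgame perfect equilibrium.
\end{abstract}

\section{Introduction and main results}

In Bachet's game~\cite{Bachet}, two players alternately remove between $1$ and $m$ objects from a pile of $n$, and the residue of $n$ modulo $m+1$ decides who wins. Dagaev and Schurov~\cite{DS} replaced the moves by lotteries, which model unavoidable mistakes. They showed that under conditions~\eqref{eta} and~\eqref{nu} below, the chances of both players tend to $1/2$ as $n\to\infty$.

Do mistakes also make the game fair for three or more players? Such a game has no value, since a player may be indifferent between two moves that matter a great deal to the others. We therefore have to follow the whole set of subgame perfect Nash equilibria (SPNE). The rules are as follows.

\textbf{Bachet's game with lottery moves for $r$ players.} Fix integers $r,m\ge2$ and a non-empty compact subset $K$ of the simplex $S_m$ of lotteries on $\{1,\dots,m\}$. The pile initially has $n$ objects, and $r$ players move in cyclic order. The mover names a lottery $\pi\in K$. With probability $\pi_i$, chance then removes $i$ objects, or the whole pile if fewer remain. The player whose move empties the pile is the only loser, and everybody minimizes their own probability of losing. All chosen lotteries and their realizations are public. Strategies are pure: they prescribe one lottery after each history.

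Label the players by $\Z_r$ in the order of play, with player $0$ moving first. The \emph{outcome} of a strategy profile is the vector $v=(v(j))_{j\in\Z_r}$ of losing probabilities. Let $E_n$ be the set of SPNE outcomes, let $c=(1/r,\dots,1/r)$, and let $\sigma$ be the rotation of seats, $(\sigma v)(j)=v(j-1)$. An SPNE is \emph{positional} if the chosen lottery depends only on the current size of the pile, and not on the history or the identity of the mover.

The main result describes the limit of $E_n$.

\begin{theorem}\label{thm:main}
Let $r,m\ge2$, and suppose that
\begin{align}
\eta&:=\max_{\pi\in K}\max_{1\le i\le m}\pi_i<1,\label{eta}\\
\nu&:=\min_{1\le i\le m}\max_{\pi\in K}\pi_i>0.\label{nu}
\end{align}
\begin{enumerate}
\item[(a)] Positional SPNE exist for every $n$. The outcome $u$ of each of them satisfies
\[
\max_j\left|u(j)-\frac1r\right|\le r\,\delta^{\lfloor n/(r^2m)\rfloor},\qquad
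\delta:=1-r\left(\frac{\nu(1-\eta)}2\right)^{r-1}\in(0,1).
\]
\item[(b)] As $n\to\infty$, the sets $E_n$ converge in the Hausdorff metric to a compact convex set $E$ with $c\in E$ and $\sigma E=E$.
\end{enumerate}
\end{theorem}

So in the limit, the range of equilibrium prospects of a player depends neither on the seat nor on the exact size of the pile. Individual equilibria may still be unfair. Call the game \emph{asymptotically fair} if $E=\{c\}$. The next two theorems concern lotteries with \emph{full support}, meaning that all $\pi_i$ are positive. Conditions~\eqref{eta} and~\eqref{nu} are then automatic.

\begin{theorem}\label{thm:generic}
Let $r,m\ge2$.
\begin{enumerate}
\item[(a)] If all lotteries in $K$ have full support, then the game is asymptotically fair if and only if every $E_n$ is a single point.
\item[(b)] Fix $q\ge2$. For Lebesgue almost every $(\pi^1,\dots,\pi^q)\in(S_m)^q$, the game with $K=\{\pi^1,\dots,\pi^q\}$ is asymptotically fair if and only if $r\le m$.
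\end{enumerate}
\end{theorem}

With Bachet's own bound $m=10$, a typical game is thus asymptotically fair for ten players, but not for eleven. The simplest model of mistakes is not typical. Let $K_\varepsilon$ consist of $m$ lotteries, the $i$th of which gives probability $1-\varepsilon$ to $i$ and probability $\varepsilon/(m-1)$ to each other number.

\begin{theorem}\label{thm:scapegoat}
Let $r\ge3$, $m\ge2$ and $K=K_\varepsilon$ with $0<\varepsilon<1/(2r^2m)$. For every $n\ge r^2m$ and every player, there is an SPNE in which this player loses with probability at least $1-r^2m\varepsilon$. Consequently, $E$ tends to the simplex of all probability vectors as $\varepsilon\to0$.
\end{theorem}

\begin{remark}
For $r=2$ every $E_n$ is a point, and Theorem~\ref{thm:main} reduces to the theorem of~\cite{DS}. From that paper we take the model, the two conditions and the use of maxima over windows of $m$ positions. Its proof compares a single winning probability with $1/2$, and we replace this step by a different argument. The rationality of the players is essential: Theorem~\ref{thm:main}(a) fails for arbitrary positional strategies (Remark~\ref{rem:rational}).
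\end{remark}

\begin{remark}
In multiplayer Nim without chance, indifference is usually removed by a convention, such as the ranking of Li~\cite{Li} or the revenge rule studied by Straffin~\cite{Straffin}. Propp~\cite{Propp} asks instead when one player can beat the other two. Krawec~\cite{Krawec} considers multiplayer games in which some players move at random, and Capitelli and Privitelli~\cite{CP} study noisy moves for two players. To our knowledge, the limit of the equilibrium set has not been studied for games of this kind.
\end{remark}

\begin{remark}
The recursive description of $E_n$ by worst punishments (Lemma~\ref{lem:rec}) is standard, see~\cite{Abreu,Harris}. The idea that several equilibria near the end of a game can support many more at its beginning is that of Beno\^{\i}t and Krishna~\cite{BK}. Folk theorems for stochastic games, such as~\cite{Dutta}, deal with payoffs accumulated during the play and assume some independence of the initial state. In general stochastic games the equilibrium sets need not converge~\cite{RZ}. Here the last move alone determines the payoffs, and independence of the initial state is part of what must be proved.
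\end{remark}

\section{Proof of the main result}

\subsection{Existence and description of SPNE}

In every subgame we relabel the players so that the mover is player $0$. Player $-1$ is then the one who has just moved. Accordingly, for $n\le0$ we let $E_n$ consist of the single probability vector with $v(-1)=1$. Sums of sets are Minkowski sums. As in~\cite{DS}, we write $W_k=\{k-m+1,\dots,k\}$.

\begin{lemma}\label{lem:rec}
For $n\ge1$, the set $E_n$ is non-empty and compact. It consists of the vectors
\begin{equation}\label{eq:form}
v=\sum_{i=1}^m\pi_i\,\sigma v_i
\end{equation}
with $\pi\in K$, $v_i\in E_{n-i}$ and $v(0)\le w_n$, where
\begin{equation}\label{eq:w}
w_n=\min_{\pi\in K}\sum_{i=1}^m\pi_i\max_{x\in E_{n-i}}x(-1).
\end{equation}
If $\rho^n\in K$ attains this minimum, then
\begin{equation}\label{eq:safe}
E_n\supset\sum_{i=1}^m\rho^n_i\,\sigma E_{n-i},\qquad w_n=\max_{v\in E_n}v(0).
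\end{equation}
\end{lemma}

\begin{proof}
We use induction on $n$. An SPNE induces an SPNE after every first move and realization. Hence its outcome has the form~\eqref{eq:form}. By choosing $\rho^n$ the mover would lose with probability at most $w_n$, so $v(0)\le w_n$.

Conversely, let $v$ be as in~\eqref{eq:form} with $v(0)\le w_n$. Prescribe the first move $\pi$, followed after realization $i$ by an SPNE with outcome $v_i$. After any other first move, prescribe SPNE that are worst for the first mover. A deviation then loses with probability at least $w_n$, so the profile is an SPNE. The remaining assertions follow from this description.
\end{proof}

\subsection{Limit behaviour of positional equilibria}

A positional profile is given by lotteries $\pi^1,\pi^2,\dots$, indexed by the size of the pile. Its outcomes satisfy $u_n=\sum_i\pi^n_i\sigma u_{n-i}$, with $u_n\in E_n$ for $n\le0$. It is an SPNE exactly when at every position
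\begin{equation}\label{eq:opt}
u_n(0)\le\sum_{i=1}^m\pi_iu_{n-i}(-1)\quad\text{for all }\pi\in K.
\end{equation}
Since $K$ is compact, such lotteries can be chosen one after another, and every finite sequence of them extends to an infinite one. Fix such a sequence, and for $k\ge0$ put
\[
M_k=\max\{u_n(j):n\in W_k,\ j\in\Z_r\}.
\]
By induction, $u_n(j)\le M_k$ for all $n>k-m$.

The key observation is that of any two positions reachable in one move, the smaller is reachable from the larger. If the mover is badly off in both, then in the smaller one the previous player is badly off as well. In this way the property spreads around the table.

\begin{lemma}[Spreading lemma]\label{lem:spread}
For $k\ge0$, we have $M_{k+r^2m}-\frac1r\le\delta\left(M_k-\frac1r\right)$.
\end{lemma}

\begin{proof}
Let $\gamma=\nu(1-\eta)/2$. Since $\nu\le\eta$, we have $\gamma\le1/8$, so $\delta=1-r\gamma^{r-1}\in(0,1)$. For $n>k-m$ put $d_n(j)=M_k-u_n(j)\ge0$, and write $d_n(I)=\sum_{j\in I}d_n(j)$ for $I\subset\Z_r$. For $n>k$,
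\begin{equation}\label{eq:d}
d_n(I)=\sum_{i=1}^m\pi^n_i\,d_{n-i}(I-1),\qquad d_n(0)\ge\nu\max_{1\le i\le m} d_{n-i}(-1).
\end{equation}
The inequality follows from~\eqref{eq:opt} and~\eqref{nu}.

Let $n>k+rm$, and let $I$ be an arc of $t$ consecutive residues, $1\le t<r$. We claim that there are a position $a\in[n-rm,n)$ and an arc $I'$ of $t+1$ residues with $d_a(I')\le d_n(I)/\gamma$.

By~\eqref{eq:d}, we have $d_{n-i}(I-1)\le d_n(I)$ for some $i$. After at most $r-1$ such steps we reach $n'$ with $d_{n'}(\{1,\dots,t\})\le d_n(I)$. Put $J=\{0,\dots,t-1\}$. The $m$ non-negative numbers $d_{n'-i}(J)$ have a weighted mean of at most $d_n(I)$, and no weight exceeds $\eta$. Hence the two smallest of them are at most $d_n(I)/(1-\eta)$. Let $a<b$ be the corresponding positions. As $b-a<m$, the inequality in~\eqref{eq:d} gives $d_a(-1)\le d_b(0)/\nu\le d_b(J)/\nu$. Thus
\[
d_a(J\cup\{-1\})\le\left(1+\frac1\nu\right)\frac{d_n(I)}{1-\eta}\le\frac{d_n(I)}\gamma,
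\]
which proves the claim.

Choose $n\in W_{k+r^2m}$ and $j$ with $d_n(j)=M_k-M_{k+r^2m}$. Since $n-(r-2)rm>k+rm$, we can apply the claim $r-1$ times, starting from $I=\{j\}$. We arrive at a position $a$ with
\[
rM_k-1=d_a(\Z_r)\le\gamma^{1-r}(M_k-M_{k+r^2m}).
\]
This rearranges to the assertion.
\end{proof}

As $M_0=1$, we obtain $u_n(j)-1/r\le\delta^{\lfloor n/(r^2m)\rfloor}$ for all $j$. These $r$ differences sum to zero, and Theorem~\ref{thm:main}(a) follows.

\begin{remark}\label{rem:rational}
Let $m=r+1$, and suppose that everybody always uses the lottery that removes $1$ or $r+1$ objects with equal probabilities. For a primitive $r$th root of unity $\zeta$, the numbers $z_n=\sum_j\zeta^{j-n}u_n(j)$ satisfy $z_n=(z_{n-1}+z_{n-r-1})/2$. Hence $z_n+\frac12(z_{n-1}+\dots+z_{n-r})$ keeps its initial value $\zeta^{-1}$, and $u_n$ does not tend to $c$. This lottery can belong to a set $K$ satisfying~\eqref{eta} and~\eqref{nu}, so optimality cannot be dispensed with. Taking $K$ to consist of this lottery alone shows that~\eqref{nu} cannot simply be omitted either.
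\end{remark}

\subsection{Limit behaviour of all equilibria}\label{sec:all}

\subsubsection{The notation and the plan of the proof}

In Section~\ref{sec:all} and in the Appendix we subtract $c$ from all outcomes and keep the old notation. The coordinates of every vector now sum to zero, and Lemma~\ref{lem:rec} remains valid. For $k\ge0$ put
\[
H_k=\conv\bigcup_{n\in W_k,\ s\in\Z_r}\sigma^sE_n,\qquad
g_k(x)=\max_{n\in W_k,\ s\in\Z_r}\dist(\sigma^sx,E_n).
\]
By~\eqref{eq:form} we have $H_{k+1}\subset H_k$, and by~\eqref{eq:safe} we have $g_{k+1}\le g_k$. Define the \emph{outer} and \emph{inner} sets
\[
H=\bigcap_kH_k,\qquad L=\{x:\lim_{k\to\infty}g_k(x)=0\}.
\]
Both are compact and invariant under $\sigma$ (the functions $g_k$ are $1$-Lipschitz). The set $H$ is convex, $L\subset H$, and $0\in L$ by Theorem~\ref{thm:main}(a).

It suffices to prove that $L=H$. Indeed, $E_n\subset H_n$ and $H_n\to H$, while $\dist(x,E_n)\to0$ uniformly on $L$. If $H=\{0\}$ there is nothing to prove. So assume that $H\ne\{0\}$, and put
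\[
M=\max_{v\in H}v(0)>0,\qquad \lambda=\max\{t\in[0,1]:tH\subset L\}.
\]
By invariance, all coordinates of all vectors in $H$ are at most $M$.

We must show that $\lambda=1$. Supposing otherwise, we first prove that in the limit every mover can be punished strictly more severely than by any outcome in $\lambda H$. Near $\lambda H$, the movers can therefore be made to use any lottery. We then steer the play towards the extreme points of $H$ and find a larger multiple of $H$ inside $L$.

\subsubsection{Preliminary considerations}

By a diagonal argument, choose $n_l\to\infty$ such that for every $n\in\Z$ the sets $E_{n+n_l}$ converge to a compact set $F_n$ and the lotteries $\rho^{n+n_l}$ converge to some $\tau^n\in K$. Put $f_n(s)=\max_{v\in F_n}v(s)$. These objects have the following properties.
\begin{enumerate}
\item[(F1)] Every $v\in F_n$ has the form $\sum_i\pi_i\sigma v_i$ with $\pi\in K$ and $v_i\in F_{n-i}$.
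\item[(F2)] A vector $v$ of this form belongs to $F_n$ if $\pi=\tau^n$, and also if $v(0)<f_n(0)$.
\item[(F3)] For every $k\in\Z$,
\[
H=\conv\bigcup_{n\in W_k,\ s\in\Z_r}\sigma^sF_n,\qquad L=\bigcap_{n\in W_k,\ s\in\Z_r}\sigma^sF_n.
\]
\end{enumerate}
The first two follow by passing to the limit in Lemma~\ref{lem:rec}, since $w_{n+n_l}\to f_n(0)$. The third follows by passing to the limit in $H_{k+n_l}$ and $g_{k+n_l}$. In particular, $L\subset F_n\subset H$ and $f_n(s)\ge\lambda M$.

Call $n-i$ a \emph{successor} of $n$ if $\tau^n_i>0$. By~\eqref{eta}, every integer has at least two successors.

\begin{lemma}\label{lem:ext}
Let $y$ be an extreme point of $H$. If $y\in F_n$, there is $\pi\in K$ such that $\sigma^{-1}y\in F_{n-i}$ whenever $\pi_i>0$. Moreover, the set $\{n:y\in F_n\}$ is unbounded below.
\end{lemma}

\begin{proof}
In the representation (F1) of $y$, all $\sigma v_i$ lie in $H$, so those with positive weights equal $y$. By (F3), every window contains an $n$ such that $F_n$ contains a rotation of $y$. Rotations of $y$ are extreme too, so applying the first assertion at most $r-1$ times leads to $y$ itself.
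\end{proof}

The sets $F_n$ are not yet known to be convex. The following substitute will suffice, and we prove it in the Appendix.

\begin{lemma}[Segment lemma]\label{lem:seg}
\begin{enumerate}
\item[(a)] The set $L$ is convex.
\item[(b)] Let $x\in L$ satisfy $\max_jx(j)<f_k(0)$ for all $k\in\Z$. If $y\in F_n$ is an extreme point of $H$, then $F_n$ contains the segment $[x,y]$.
\end{enumerate}
\end{lemma}

\subsubsection{Analysis of the worst punishments}

\begin{lemma}[Nobody is protected]\label{lem:positive}
We have $f_n(s)>0$ for all $n$ and $s$.
\end{lemma}

\begin{proof}
Let $P_n$ be the set of pairs $(s,t)\in\Z_r^2$ such that $v(s)>0>v(t)$ for some $v\in F_n$. Adding a residue to $P_n$ means adding it to both entries of each pair. Apply (F2) with all but one of the vectors $v_i$ equal to $0$. Its two cases give, respectively,
\begin{gather}
P_n\supset P_k+1\quad\text{if $k$ is a successor of $n$},\label{eq:P1}\\
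(s,-1)\in P_k\ \Longrightarrow\ (s+1,0)\in P_n\quad\text{if }k\in W_{n-1}.\label{eq:P2}
\end{gather}
For~\eqref{eq:P2} we use a lottery with $\pi_{n-k}>0$ and the inequality $f_n(0)\ge0$.

Since coordinates sum to zero, $f_n(s)=0$ exactly when $s$ is not the first entry of a pair in $P_n$. Suppose that the set $Z=\{n:f_n(s)=0\text{ for some }s\}$ is non-empty. By~\eqref{eq:P1}, it is closed under taking successors. Let $Z'$ consist of those $n\in Z$ for which $|P_n|$ is smallest. Every successor $k$ of $n\in Z'$ then lies in $Z'$ and has $P_k=P_n-1$.

Let $n\in Z'$, and suppose that $(s,t)\in P_n$, where $0\le t<r$. Pass to a successor $t$ times, and take two successors $a<b$ of the position reached. Then $P_a=P_b=P_n-(t+1)$, and this set contains $(s-t-1,-1)$. As $a\in W_{b-1}$, \eqref{eq:P2} gives $(s-t,0)\in P_b$, that is, $(s+1,t+1)\in P_n$. Repeating this, we find every residue as a first entry in $P_n$, contrary to $n\in Z$. Hence $P_n=\emptyset$ for all $n\in Z'$.

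On the other hand, $H$ has an extreme point $y$ with $y(-1)<0$, namely a suitable rotation of any non-zero one. Fix $n_0\in Z'$. By Lemma~\ref{lem:ext}, $y\in F_k$ for some $k<n_0$. A chain of successors starting at $n_0$ visits some $n\in\{k+1,\dots,k+m\}$. Then $n\in Z'$, but $P_n\ne\emptyset$ by~\eqref{eq:P2}. This is a contradiction.
\end{proof}

\begin{lemma}\label{lem:strict}
If $\lambda<1$, then $f_n(0)>\lambda M$ for all $n$.
\end{lemma}

\begin{proof}
For $\lambda=0$ this follows from Lemma~\ref{lem:positive}, so let $0<\lambda<1$.

Consider the faces $\Phi_s=\{v\in H:v(s)=M\}=\sigma^s\Phi_0$ and the set $G=\{s\in\Z_r:\Phi_0\subset\Phi_s\}$. If $s,t\in G$, then $\Phi_0\subset\sigma^s\Phi_0\subset\sigma^s\Phi_t=\Phi_{s+t}$. So $G$ is a subgroup. It is proper because $M>0$ and coordinates sum to zero. Thus $G=h\Z_r$ for a divisor $h\ge2$ of $r$.

For each $s\notin G$ choose a point of $\Phi_0\setminus\Phi_s$, and let $z$ be the average of these points. Then $z(s)=M$ exactly when $s\in G$. The vectors $x_s=\lambda\sigma^sz\in L$ satisfy
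\[
x_s(s)=\lambda M,\qquad x_s(0)<\lambda M\quad\text{if }s\notin G.
\]
Call a pair $(n,s)$ \emph{blocked} if $x_s$ is a point of local maximum of the function $v\mapsto v(s)$ on $F_n$. Call $n$ \emph{bad} if $(n,s)$ is blocked for some $s\in G$. If $f_n(0)=\lambda M$, then $n$ is bad. It therefore suffices to show that no integer is bad.

\paragraph{Step 1.} \emph{Let $(n,s)$ be blocked and $1\le i\le m$. If $n-i$ is a successor of $n$, or if $s\notin G$, then $(n-i,s-1)$ is blocked.}

Otherwise there are $v\in F_{n-i}$ arbitrarily close to $x_{s-1}$ with $v(s-1)>\lambda M$. Take $\pi=\tau^n$ in the first case, and any $\pi\in K$ with $\pi_i>0$ in the second. Use the continuation $v$ after realization $i$, and $x_{s-1}$ after the others. The resulting vector $x_s+\pi_i(\sigma v-x_s)$ is arbitrarily close to $x_s$, and its coordinate $s$ exceeds $\lambda M$. It lies in $F_n$ by (F2), where in the second case we use $x_s(0)<\lambda M\le f_n(0)$. So $(n,s)$ is not blocked, a contradiction.

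\paragraph{Step 2.} \emph{If some integer is bad, then all sufficiently negative integers are bad.}

Call $k$ \emph{marked} if $(k,s-1)$ is blocked for some $s\in G$. By Step~1, successors of bad integers are marked. If $k$ is marked, then $h-1$ applications of the second case of Step~1 show that all integers in
\[
I_k=[\,k-m(h-1),\ k-(h-1)\,]
\]
are bad. There are $(m-1)(h-1)+1$ of them. The right endpoint of $I_k$ has two successors, so one of them, say $k'$, is at distance at most $m-1$ from it. Then $k'$ is marked, and
\[
0<k-k'\le h+m-2\le(m-1)(h-1)+1,
\]
because $(m-2)(h-2)\ge0$. Hence no integer lies in a gap between $I_{k'}$ and $I_k$. Iteration proves the claim.

\paragraph{Step 3.} Let $y\in\Phi_0$ be an extreme point of $H$. By Lemma~\ref{lem:ext} and Step~2, it remains to show that $n$ is not bad when $y\in F_n$. Let $s\in G$. For $0<t<1$, the vector $tx_s$ lies in $L$ and has all coordinates below $\lambda M$. By the Segment lemma, $[tx_s,y]\subset F_n$. Since $F_n$ is closed, $[x_s,y]\subset F_n$. But $y(s)=M>x_s(s)$, so $(n,s)$ is not blocked.
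\end{proof}

\subsubsection{Growth of the inner set}

Suppose that $\lambda<1$, and put $N=2r+m$. By Lemma~\ref{lem:strict}, there is $\beta\in(0,1-\lambda]$ such that
\begin{equation}\label{eq:beta}
(\lambda+\beta)M<f_n(0)\quad\text{for }-m<n\le N.
\end{equation}
Put $\lambda'=\lambda+\nu^{N+m}\beta$. We show that $\lambda'y\in L$ for every extreme point $y$ of $H$. By (F3) and the invariance of $L$, we may assume that $y\in F_k$ for some $k\in W_0$. Lemma~\ref{lem:positive} allows us to apply the Segment lemma with $x=0$, so $[0,y]\subset F_k$.

Let $k=k_0<k_1<\dots<k_l\le N$ be a sequence with increments at most $m$. We claim that
\begin{equation}\label{eq:steer}
t\,\sigma^ly\in F_{k_l}\quad\text{for all }t\in[\lambda,\lambda+\nu^l\beta].
\end{equation}
This holds for $l=0$. For the induction step, put $i=k_l-k_{l-1}$ and choose $\pi\in K$ with $\pi_i\ge\nu$. Write $t=\pi_it'+(1-\pi_i)\lambda$ with $t'\in[\lambda,\lambda+\nu^{l-1}\beta]$. Use the continuation $t'\sigma^{l-1}y$ after realization $i$, and $\lambda\sigma^{l-1}y\in L$ after the others. This gives the vector $t\sigma^ly$, which belongs to $F_{k_l}$ by (F2) and~\eqref{eq:beta}.

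Now let $n\in W_N$. Then $2r\le n-k\le N+m$. Using increments $1$ and $2$, we can go from $k$ to $n$ in any number $l$ of steps between $\lceil(n-k)/2\rceil$ and $n-k$. These numbers cover all residues modulo $r$. By~\eqref{eq:steer}, all rotations of $\lambda'y$ lie in $F_n$, and (F3) gives $\lambda'y\in L$.

Since $L$ is convex, it follows that $\lambda'H\subset L$. This contradicts the maximality of $\lambda$. Hence $L=H$, and Theorem~\ref{thm:main} is established, subject to the Segment lemma.

\section{Fair and unfair limits}

From here until the Appendix, outcomes are again probability vectors.

\subsection{Typical lotteries}

\begin{proof}[Proof of Theorem~\ref{thm:generic}]
(a) If every $E_n$ is a point, then $E=\{c\}$ by Theorem~\ref{thm:main}(a). For the converse, put
\[
\ell_n=\sum_j\Big(\max_{v\in E_n}v(j)-\min_{v\in E_n}v(j)\Big).
\]
By~\eqref{eq:safe}, $\ell_n\ge\sum_i\rho^n_i\ell_{n-i}$. If $\ell_k>0$, then full support gives $\ell_n>0$ for all $n\in W_{k+m}$. The minimum of $\ell_n$ over a window does not decrease as the window moves up. So $E$ is not a point.

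(b) Almost every tuple consists of distinct lotteries with full support, and we consider only such tuples.

\paragraph{Case 1: $r>m$.} Choose $u_k\in E_k$ for $1\le k\le m$. The game with $k$ objects lasts at most $k$ moves, and exactly $k$ moves with positive probability. So $u_k(k-1)>0$, and $u_k(j)=0$ for $k\le j\le r-1$. Thus $u_1,\dots,u_m$ are linearly independent, and $u_k(-1)=0$. By Lemma~\ref{lem:rec}, the vectors $\sum_i\pi_i\sigma u_{m+1-i}$ with $\pi\in K$ all lie in $E_{m+1}$. They are distinct, so by (a) the game is not asymptotically fair.

\paragraph{Case 2: $r\le m$.} Suppose that $n$ is the first index for which $E_n$ is not a point. Then $n\ge2$, and for some $a\ne b$,
\begin{equation}\label{eq:tie}
\sum_{i=1}^m(\pi^a_i-\pi^b_i)\,u_{n-i}(-1)=0.
\end{equation}
Here the $u_k$ are the outcomes of a positional profile that uses some lottery $\pi^{\alpha_k}$ at each position $k<n$. Fix $n,a,b$ and the indices $\alpha_k$, and disregard optimality. The left-hand side of~\eqref{eq:tie} becomes a polynomial on $(S_m)^q$. There are countably many such polynomials, so it suffices to show that none vanishes identically.

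If all $q$ lotteries remove one object with certainty, then $u_k(-1)$ equals $1$ when $k\le0$ or $r\mid k$, and equals $0$ otherwise. The window $W_{n-1}$ contains a multiple of $r$, because $m\ge r$. It also contains a positive integer not divisible by $r$: this is $1$ if $n=2$, and one of $n-1,n-2$ if $n\ge3$. So $u_{n-i}(-1)\ne u_{n-1}(-1)$ for some $i$. In the lottery $\pi^b$ alone, move probability $t$ from $1$ to $i$. The polynomial then equals $\pm t+O(t^2)$, so it is not identically zero.
\end{proof}

\subsection{Uniform mistakes}

\begin{proof}[Proof of Theorem~\ref{thm:scapegoat}]
Put $N=r^2m$. Until the last paragraph, all positions are at most $N$. A mover at $n$ who chooses the $i$th lottery is said to \emph{aim} at $n-i$. Under any profile, the play without mistakes has probability at least $1-N\varepsilon>1/2$. Its loser therefore loses with probability at least $1-N\varepsilon$, and each other player with probability less than $1/2$. Let
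\[
A_n=\{j\in\Z_r:v(j)>1/2\text{ for some }v\in E_n\}.
\]
For $n\ge1$, these sets obey two rules.
\begin{enumerate}
\item[(A1)] If aiming at $k$ attains the minimum in~\eqref{eq:w}, then $A_n\supset A_k+1$. This is the case for at least one $k\in W_{n-1}$.
\item[(A2)] We have $0\in A_n$ if and only if $-1\in A_k$ for all $k\in W_{n-1}$. In that case $A_n\supset A_k+1$ for all $k\in W_{n-1}$.
\end{enumerate}
The first rule follows from~\eqref{eq:safe}. Both conditions in the second are equivalent to $w_n>1/2$. When they hold, Lemma~\ref{lem:rec} also admits every aim and equilibrium continuation under which a player other than $0$ loses the play without mistakes. This gives the inclusion in (A2).

\paragraph{Step 1.} \emph{Every $A_n$ with $n\ge m+4$ contains two consecutive residues.}

If $1\le k<r$, then $v(-1)=0$ on $E_k$. Since $1-\varepsilon>\varepsilon/(m-1)$, aiming at such a $k$ attains the minimum in~\eqref{eq:w} whenever $k\in W_{n-1}$. Starting from $0\in A_1$, rule (A1) gives
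\[
1\in A_2,\qquad \{1,2\}\subset A_n\ \text{ for }3\le n\le m+1,\qquad 2\in A_{m+2}.
\]
If $r\ge4$, it also gives $A_{m+2}\supset A_3+1\supset\{2,3\}$. The required property then holds on the window $W_{m+2}$, and (A1) extends it to all larger positions.

Let $r=3$. Then $-1=2\in A_k$ for all $k\in W_{m+2}$, so (A2) gives $A_{m+3}\supset A_{m+1}+1\supset\{2,0\}$. Hence (A2) applies at $m+4$ too, and $A_{m+4}\supset\{0,1\}$. If $m=2$, the property now holds on the window $W_{m+4}$, which suffices. If $m\ge3$, then also $A_{m+4}\supset A_{m+1}+1$, so $A_{m+4}=\Z_3$. By (A2) and induction, $A_n=\Z_3$ for all $n\ge m+4$.

\paragraph{Step 2.} \emph{We have $A_n=\Z_r$ for all $n\in W_N$.}

By (A1), the numbers $\kappa_k=\min_{n\in W_k}|A_n|$ do not decrease. Let $k\ge2m+3$ and $\kappa_k<r$. We claim that $\kappa_{k+(r+1)m}>\kappa_k$.

Otherwise $|A_n|=\kappa_k$ for some $n>k+rm$. As we descend from $n$ by (A1), staying above $k$, each inclusion is an equality. By Step~1, after at most $r-1$ moves we reach $n'>k+m$ with $|A_{n'}|=\kappa_k$ and $\{0,1\}\subset A_{n'}$. Rule (A2) and the minimality of $\kappa_k$ show that $A_{n'-1}$ and $A_{n'-2}$ both equal $A:=A_{n'}-1$. Since $0\in A$, rule (A2) applies at $n'-1$ and gives $A\supset A+1$. Thus $A=\Z_r$, contrary to $\kappa_k<r$.

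Now $\kappa_{2m+3}\ge2$ and $2m+3+(r-2)(r+1)m\le N$, so $\kappa_N=r$.

\medskip
By Step~2, $\max_{v\in E_n}v(j)\ge1-N\varepsilon$ for all $n\in W_N$ and all $j$. By~\eqref{eq:safe} and induction, the same bound holds for all larger $n$. It passes to the limit set $E$. This set is convex, so it tends to the whole simplex as $\varepsilon\to0$.
\end{proof}

\section*{Appendix}

Here we prove Lemma~\ref{lem:seg}. The argument is an elementary form of convexification by averaging, in the spirit of the Shapley--Folkman lemma~\cite{Starr}.

\begin{proof}
For every $\pi\in K$, each $t\in[0,1]$ can be written as
\begin{equation}\label{eq:greedy}
t=\sum_{i=1}^m\pi_it_i,\qquad t_i\in[0,1],\quad\text{with at most one }t_i\notin\{0,1\}.
\end{equation}
To see this, raise $t_1,t_2,\dots$ from $0$ to $1$ one after another until the sum reaches $t$.

(a) Let $x,y\in L$. Put $z_t=(1-t)x+ty$ and $\bar g_k=\max_{t\in[0,1]}g_k(z_t)$. For $n>k$, apply~\eqref{eq:greedy} with $\pi=\rho^n$. By~\eqref{eq:safe} and the monotonicity of $g_k$,
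\[
\dist(\sigma^sz_t,E_n)\le\sum_{i=1}^m\rho^n_i\,g_k(z_{t_i})\le g_k(x)+g_k(y)+\eta\bar g_k.
\]
Hence $\bar g_{k+m}\le g_k(x)+g_k(y)+\eta\bar g_k$. The sequence $\bar g_k$ is non-increasing and $\eta<1$, so its limit is zero. Thus $[x,y]\subset L$.

(b) For each triple $(n,x,y)$ satisfying the hypotheses, put
\[
T(n,x,y)=\{t\in[0,1]:(1-t)x+ty\in F_n\}.
\]
This set is closed and contains $0$ and $1$. Let $\theta\le1$ be the supremum of $\dist(t,T(n,x,y))$ over all such triples and all $t\in[0,1]$.

Fix a triple and a number $t$. Take $\pi$ from Lemma~\ref{lem:ext}, and write $t$ as in~\eqref{eq:greedy}. Whenever $\pi_i>0$, the triple $(n-i,\sigma^{-1}x,\sigma^{-1}y)$ also satisfies the hypotheses. Let $t_i'$ be a point of its set $T$ nearest to $t_i$. At most one $t_i'$ differs from $t_i$, so $t'=\sum_{i:\pi_i>0}\pi_it'_i$ satisfies $|t-t'|\le\eta\theta$.

We check that $t'\in T(n,x,y)$. This is clear if $t'=1$. If $t'<1$, the vector $v=(1-t')x+t'y$ has the form required in (F2). It also satisfies $v(0)<f_n(0)$, because $x(0)<f_n(0)$ and $y(0)\le f_n(0)$. So $v\in F_n$.

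We have shown that $\theta\le\eta\theta$. Hence $\theta=0$, and $T(n,x,y)=[0,1]$.
\end{proof}

\end{document}
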